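\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bO}{\mathbf{0}}
\newcommand{\Hxx}{\mathbf{H}_{\mathbf{xx}}}
\newcommand{\Hxy}{\mathbf{H}_{\mathbf{xy}}}
\newcommand{\Hyx}{\mathbf{H}_{\mathbf{yx}}}
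\newcommand{\Hyy}{\mathbf{H}_{\mathbf{yy}}}
\newcommand{\ex}{\eta_{\mathbf{x}}}
\newcommand{\ea}{\eta_{\mathbf{y}1}}
\newcommand{\eb}{\eta_{\mathbf{y}2}}

\title{HessianFR Revisited: A Short Proof of Local Convergence\\ for Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
HessianFR is a Follow-the-Ridge algorithm for sequential games in which the follower takes an additional Newton step. Gao, Liu, Ng and Zhou showed that, for proper learning rates, its strictly stable fixed points are exactly the strict local minimax points, and that its mini-batch version converges locally up to the sampling error. In this paper, we give a short, elementary proof of both theorems. Once the Hessian inverse is cleared from the update, the linearized follower gradient is seen to obey its own recursion. This gives the stability criterion and an explicit contracting norm without any product of block matrices. The same contraction proves the stochastic theorem, with the scalar Azuma--Hoeffding inequality in place of matrix concentration. We also state the learning-rate condition that the converse requires, and show by two toy examples that it cannot be omitted.
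\end{abstract}

\section{Introduction}
Training a generative adversarial network or an adversarially robust classifier leads to a zero-sum sequential game
\begin{equation*}
\min_{\bx\in\mathbb{R}^{d_1}}\max_{\by\in\mathbb{R}^{d_2}} f(\bx,\by),
\end{equation*}
in which the leader $\bx$ moves first and the follower $\by$ responds. For a nonconvex-nonconcave payoff $f$, the natural local solutions are the local minimax points \cite{jin}. Gradient descent ascent can be repelled by these points and attracted to others, which motivates algorithms whose stable points are the right ones.

Follow-the-Ridge (FR) is such an algorithm. As Zhang et al.\ \cite{zhang} point out, it goes back to Evtushenko \cite{evt}. Wang et al.\ \cite{wang} analyzed it by conjugating its Jacobian to a block triangular matrix. Zhang et al.\ \cite{zhang} related its spectrum to that of total gradient descent ascent by a transposition. Picallo et al.\ \cite{picallo} treated general interconnected systems, and their Proposition~2 is the shortest form of the conjugation argument that we know.

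Gao, Liu, Ng and Zhou \cite{gao} added a Newton step to FR and named the result HessianFR. Their main theorem \cite[Theorem~3.2]{gao} identifies its strictly stable fixed points with the strict local minimax points. The proof uses the conjugation of \cite{wang}, and then obtains convergence from the theorem that the spectral radius is an infimum of matrix norms \cite{horn}. Their stochastic theorem \cite[Section~3.2.2]{gao} further uses three concentration lemmas, a perturbation bound for the Hessian inverse, and estimates of four error terms.

In this paper, we derive both theorems from one contraction estimate. Our contributions are the following.
\begin{itemize}
\item We prove the main theorem, including linear convergence, directly from the two equations that define a step. No block matrix is multiplied or inverted, and the contracting norm is written down explicitly.
\item We prove the stochastic theorem from one identity and one scalar tail bound. The batch size we require is smaller than that of \cite{gao}.
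\item We make the phrase ``proper learning rates'' precise. At fixed rates the converse needs a restriction on the Newton step. Under this restriction we also prove that fixed points are critical, which is taken for granted in \cite{gao}.
\end{itemize}

\section{Preliminaries}
\textbf{Notation.} We write $\bz=(\bx,\by)$, and use $\|\cdot\|_2$ for the Euclidean and spectral norms and $\lambda(\cdot)$ for the spectral radius. The Hessian $\bH$ of $f$ has blocks $\Hxx,\Hxy,\Hyx,\Hyy$, and
\begin{equation*}
\bK=\Hxy\Hyy^{-1},\qquad \bS=\Hxx-\bK\Hyx .
\end{equation*}
The Schur complement $\bS$ is symmetric. A star denotes evaluation at the point $\bz^*$ under study. Throughout, $f$ is twice continuously differentiable near $\bz^*$, and $\Hyy^*$ is invertible, as it must be for the algorithm to be defined there.

\subsection{Local Minimax and Stability}
We use the same two notions as the proof in \cite{gao}.

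\begin{definition}[Strict local minimax]
The point $\bz^*$ is a strict local minimax if $\nabla f(\bz^*)=\bO$, $\Hyy^*\prec\bO$ and $\bS^*\succ\bO$.
\end{definition}

\begin{definition}[Strictly stable fixed point]
The point $\bz^*$ is a strictly stable fixed point of $\bz_{t+1}=g(\bz_t)$ if $g(\bz^*)=\bz^*$ and the Jacobian $\bJ^*$ of $g$ at $\bz^*$ satisfies $\lambda(\bJ^*)<1$.
\end{definition}

\subsection{The HessianFR Algorithm}
For learning rates $\ex>0$, $\ea>0$ and $\eb\ge0$, the HessianFR map is $g(\bz)=\bz+(\Delta\bx,\Delta\by)$, where
\begin{equation}\label{update}
\begin{aligned}
\Delta\bx&=-\ex\nabla_{\bx}f,\\
\Delta\by&=\ea\nabla_{\by}f-\eb\Hyy^{-1}\nabla_{\by}f+\ex\Hyy^{-1}\Hyx\nabla_{\bx}f,
\end{aligned}
\end{equation}
and all derivatives are taken at $\bz$. The case $\eb=0$ is FR. The step is linear in the gradient, so we may write
\begin{equation*}
g(\bz)=\bz-\bG\,\nabla f(\bz).
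\end{equation*}
The matrix $\bG=\bG(\Hyx,\Hyy)$ is continuous in its two arguments wherever the second is invertible.

\section{Local Convergence of HessianFR}
In this section, we first prove the deterministic theorem and its preconditioned version. We then apply the same contraction to mini-batches.

\subsection{Deterministic Algorithm}

\subsubsection{Motivation}
Define the symmetric matrix $\bQ=\eb\bI-\ea\Hyy$. Multiplying the second line of \eqref{update} by $\Hyy$ puts the step in the equivalent form
\begin{equation}\label{key}
\Delta\bx=-\ex\nabla_{\bx}f,\qquad \Hyx\Delta\bx+\Hyy\Delta\by=-\bQ\,\nabla_{\by}f .
\end{equation}
The left side of the second equation is the first-order change of $\nabla_{\by}f$. For a quadratic payoff, a step therefore multiplies $\nabla_{\by}f$ by $\bI-\bQ$, whatever the leader does. This suggests using $\nabla_{\by}f$ as the follower's coordinate.

\subsubsection{Convergence Analysis}

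\begin{definition}[Proper learning rates]
The learning rates are proper at $\bz^*$ if
\begin{gather}
\ex\bS^*\prec2\bI\quad\text{and}\quad\bQ^*\prec2\bI,\label{small}\\
\eb<\ea\beta\quad\text{for every positive eigenvalue $\beta$ of $\Hyy^*$.}\label{ratio}
\end{gather}
\end{definition}

At a strict local minimax, \eqref{ratio} is vacuous and \eqref{small} is exactly the step-size bound of \cite{gao}. Proper rates always exist. Indeed, any choice with $\ex<2/(L+L^2/\mu)$, $\ea\le1/L$ and $\eb<\mu\ea$ is proper simultaneously at all points where $\|\bH\|_2\le L$ and $\|\Hyy^{-1}\|_2\le1/\mu$. We set
\begin{equation*}
\lambda_*=\max\{\|\bI-\ex\bS^*\|_2,\ \|\bI-\bQ^*\|_2\}.
\end{equation*}

\begin{theorem}[Local convergence of HessianFR]\label{main}
Let the learning rates be proper at $\bz^*$. Then $\bz^*$ is a strictly stable fixed point of HessianFR if and only if it is a strict local minimax. In that case $\lambda(\bJ^*)=\lambda_*$, and for every $\sigma\in(\lambda_*,1)$ there is a norm $\|\cdot\|$ such that
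\begin{equation*}
\|\bz_t-\bz^*\|\le\sigma^t\|\bz_0-\bz^*\|
\end{equation*}
for all $t\ge0$ and all $\bz_0$ close enough to $\bz^*$.
\end{theorem}

\begin{proof}
By \eqref{ratio}, each eigenvalue $\eb-\ea\beta$ of $\bQ^*$ has sign opposite to the corresponding eigenvalue $\beta\ne0$ of $\Hyy^*$. Thus $\bQ^*$ is invertible, and $\bQ^*\succ\bO$ if and only if $\Hyy^*\prec\bO$. By \eqref{key}, $\bz^*$ is then fixed if and only if it is critical. We may therefore assume that it is critical, and translate it to the origin.

We have $\nabla f(\bz)=\overline{\bH}(\bz)\bz$ with $\overline{\bH}(\bz)=\int_0^1\bH(s\bz)\,ds$, so
\begin{equation}\label{secant}
g(\bz)=\big(\bI-\bG\,\overline{\bH}(\bz)\big)\bz,\qquad
\bI-\bG\,\overline{\bH}(\bz)\to\bI-\bG^*\bH^*\quad\text{as }\bz\to\bO .
\end{equation}
Hence $\bJ^*=\bI-\bG^*\bH^*$, which is the HessianFR map of the quadratic $\frac12\bz^\top\bH^*\bz$. Put $\bu=\Hyx^*\bx+\Hyy^*\by$. Since $\Hyy^*$ is invertible, $(\bx,\bu)$ are linear coordinates. The two partial gradients of the quadratic with respect to $\bx$ and $\by$ equal $\bS^*\bx+\bK^*\bu$ and $\bu$. So \eqref{key} says that $\bJ^*$ acts by
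\begin{equation}\label{cascade}
\bx\mapsto(\bI-\ex\bS^*)\bx-\ex\bK^*\bu,\qquad \bu\mapsto(\bI-\bQ^*)\bu .
\end{equation}
This map is triangular with symmetric diagonal blocks, so $\lambda(\bJ^*)=\lambda_*$. By \eqref{small}, $\lambda_*<1$ if and only if $\bS^*\succ\bO$ and $\bQ^*\succ\bO$. This proves the equivalence.

For convergence, choose $w>\ex\|\bK^*\|_2/(\sigma-\lambda_*)$ and define $\|\bz\|=\|\bx\|_2+w\|\bu\|_2$. By \eqref{cascade} and the triangle inequality, the induced matrix norm satisfies
\begin{equation}\label{contract}
\|\bJ^*\|\le\lambda_*+\ex\|\bK^*\|_2/w<\sigma .
\end{equation}
By \eqref{secant}, $\|g(\bz)\|\le\sigma\|\bz\|$ on a small $\|\cdot\|$-ball about the origin, and we iterate.
\end{proof}

The implication from stability to strict local minimax uses only \eqref{ratio}, because $\lambda_*<1$ always forces $\bS^*\succ\bO$ and $\bQ^*\succ\bO$. The proof in \cite{gao} obtains this implication by using the stability inequality for all ratios $\ea/\ex>0$ and $\eb/\ex\ge0$ at once. Theorem~\ref{main} covers that reading, since $\eb=0$ satisfies \eqref{ratio}. For one arbitrary choice of rates the implication is false, as Section~\ref{examples} shows.

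\subsubsection{Relation to other proofs}
The triangular structure in \eqref{cascade} is known. Up to the factor $\Hyy^*$ in the second coordinate, it is what the conjugations in \cite{gao,picallo,wang} produce. In continuous time, Picallo et al.\ \cite[Proposition~3]{picallo} also build a Lyapunov function from the residual of the fast subsystem, which here is $\nabla_{\by}f$. For the eigenvalue computation alone, our saving over \cite{picallo} is modest: \eqref{key} displays the triangular form without a conjugation.

The other savings come afterwards. The weight $w$ is the two-block case of the classical scaling argument behind the norm theorem in \cite{horn}. As the diagonal blocks are symmetric, neither that theorem nor the Schur triangularization in its proof is needed. Nor do we invoke a general linearized stability theorem, as \cite{picallo,wang} do. The largest saving is in the stochastic theorem below.

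\subsubsection{Preconditioning}
The same argument gives \cite[Proposition~3.3]{gao}.

\begin{proposition}[HessianFR with preconditioning]
Replace $\nabla_{\bx}f$ and $\nabla_{\by}f$ in \eqref{update} by $\bP_1\nabla_{\bx}f$ and $\bP_2\nabla_{\by}f$, where $\bP_1$ and $\bP_2$ are fixed symmetric positive definite matrices. Then Theorem~\ref{main} holds with $\bS^*$ and $\bQ^*$ replaced, in \eqref{small} and in $\lambda_*$, by $\bP_1^{1/2}\bS^*\bP_1^{1/2}$ and $\bP_2^{1/2}\bQ^*\bP_2^{1/2}$.
\end{proposition}

\begin{proof}
The right sides of \eqref{key} become $-\ex\bP_1\nabla_{\bx}f$ and $-\bQ\bP_2\nabla_{\by}f$. In the coordinates $(\bP_1^{-1/2}\bx,\bP_2^{1/2}\bu)$ we obtain \eqref{cascade} with the stated replacements, and with $\bP_1^{1/2}\bK^*\bP_2^{-1/2}$ in place of $\bK^*$. Congruence preserves symmetry and definiteness, so the rest of the proof is unchanged.
\end{proof}

\subsection{Stochastic Learning}

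\subsubsection{Motivation}
Now let $f=\frac1n\sum_{i=1}^nf_i$. At step $t$, stochastic HessianFR draws a batch $\mathcal{S}_t$ uniformly, with or without replacement, and independently of earlier batches. It then applies \eqref{update} to $\hat f=|\mathcal{S}_t|^{-1}\sum_{i\in\mathcal{S}_t}f_i$. Write $\widehat{\bG}_t$ for $\bG$ evaluated at the Hessian blocks of $\hat f$ at $\bz_t$. With the critical point at the origin, the step is exactly
\begin{equation}\label{noisy}
\bz_{t+1}=\big(\bI-\widehat{\bG}_t\,\overline{\bH}(\bz_t)\big)\bz_t-\widehat{\bG}_t\big(\nabla\hat f(\bz_t)-\nabla f(\bz_t)\big).
\end{equation}
Since \eqref{contract} is strict, the first term still contracts when the Hessian errors are below a fixed tolerance. We therefore never have to propagate those errors through the inverse, and a crude bound on them suffices. The principle that Hessian errors affect only the rate is familiar from sub-sampled Newton methods \cite{erdogdu,roosta2}.

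\subsubsection{Convergence Analysis}
We keep the assumption of \cite{gao}, writing $\rho$ for the largest of its four constants.

\begin{assumption}[Bounded derivatives]\label{bounded}
On a ball $\Omega=\{\bz:\|\bz-\bz^*\|_2\le r\}$, each $f_i$ is twice continuously differentiable, and $\nabla_{\bx}f_i$, $\nabla_{\by}f_i$, $\nabla_{\by\bx}f_i$ and $\nabla_{\by\by}f_i$ have $\|\cdot\|_2$-norm at most $\rho$.
\end{assumption}

The only result we quote is the Azuma--Hoeffding inequality \cite{azuma,hoeffding}. It states that a real martingale $M_0,\dots,M_m$ with $|M_k-M_{k-1}|\le c$ satisfies
\begin{equation*}
\mathbf{Pr}(M_m-M_0\ge s)\le\exp\big(-s^2/(2mc^2)\big)\qquad\text{for }s>0 .
\end{equation*}
The next lemma is a standard consequence. For sampling with replacement, see \cite[Lemma~2]{roosta1}. We include a proof for both schemes.

\begin{lemma}[Uniform sampling]\label{sampling}
Let $\bv_1,\dots,\bv_n$ be Euclidean vectors with $\|\bv_i\|_2\le\rho$ and mean $\bar{\bv}$. Let $\hat{\bv}$ be the mean of $m$ uniform draws from them, with or without replacement. For every $\ell\ge1$,
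\begin{equation*}
\mathbf{Pr}\Big(\|\hat{\bv}-\bar{\bv}\|_2>4\rho\sqrt{\ell/m}\Big)\le e^{-\ell}.
\end{equation*}
\end{lemma}

\begin{proof}
Put $Z=\|\hat{\bv}-\bar{\bv}\|_2$ and $\ba_i=\bv_i-\bar{\bv}$. Then $\sum_i\ba_i=\bO$ and $\frac1n\sum_i\|\ba_i\|_2^2\le\rho^2$. Two different centered draws have expected inner product $0$ with replacement, and $-\sum_i\|\ba_i\|_2^2/(n(n-1))\le0$ without. Hence $\mathbf{E}Z\le(\mathbf{E}Z^2)^{1/2}\le\rho/\sqrt m$.

Fix the first $k-1$ indices drawn, and compare two possible values $i,j$ of the $k$th. Couple the later draws by keeping them equal (with replacement) or by exchanging the labels $i$ and $j$ (without replacement). The two batches differ in at most one member, so their values of $Z$ differ by at most $2\rho/m$. Thus the martingale $M_k=\mathbf{E}(Z\mid\text{first $k$ draws})$ has increments bounded by $2\rho/m$. By the Azuma--Hoeffding inequality, with probability at least $1-e^{-\ell}$,
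\begin{equation*}
Z\le\rho\big(1+\sqrt{8\ell}\big)/\sqrt m\le4\rho\sqrt{\ell/m}.\qedhere
\end{equation*}
\end{proof}

\begin{theorem}[Local convergence of stochastic HessianFR]\label{stoch}
Let $\bz^*$ be a strict local minimax, let \eqref{small} and Assumption~\ref{bounded} hold, and fix $\sigma\in(\lambda_*,1)$. There are positive constants $\tilde r\le r$, $\epsilon_0$, $w_1$, $w_2$ and $C$ with the following property. For all $0<\epsilon\le\epsilon_0$, $0<\delta<1$ and integers $T\ge1$, if $\|\bz_0-\bz^*\|_2\le\tilde r$ and
\begin{equation}\label{batch}
|\mathcal{S}_t|\ge\frac{16\rho^2}{\epsilon^2}\log\frac{4T}{\delta}\qquad(0\le t<T),
\end{equation}
then with probability at least $1-\delta$ the first $T$ steps are well defined and
\begin{equation}\label{bound}
\|\bz_T-\bz^*\|_2\le\sigma^T\,\frac{w_2}{w_1}\,\|\bz_0-\bz^*\|_2+C\,\frac{1-\sigma^T}{1-\sigma}\,\epsilon .
\end{equation}
\end{theorem}

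\begin{proof}
Take $\bz^*=\bO$ and the norm of \eqref{contract}, and choose $w_1,w_2>0$ with $w_1\|\cdot\|_2\le\|\cdot\|\le w_2\|\cdot\|_2$. By \eqref{contract} and continuity, there are $R,\theta>0$ such that the ball $\|\bz\|\le R$ lies in $\Omega$ and the following holds. Whenever $\|\bz_t\|\le R$ and the sampled blocks $\Hyx,\Hyy$ have errors of spectral norm at most $\theta$, the matrix $\widehat{\bG}_t$ is defined and
\begin{equation}\label{robust}
\|\bI-\widehat{\bG}_t\,\overline{\bH}(\bz_t)\|\le\sigma,\qquad\|\widehat{\bG}_t\|_2\le2\|\bG^*\|_2 .
\end{equation}
Set
\begin{equation*}
C=3\,\frac{w_2}{w_1}\|\bG^*\|_2,\qquad\tilde r=\frac R{w_2},\qquad
\epsilon_0=\min\Big\{\frac{\theta}{\sqrt{d_2}},\ \frac{(1-\sigma)R}{w_1C}\Big\}.
\end{equation*}

Condition on the batches before step $t$, and suppose $\|\bz_t\|\le R$. Apply Lemma~\ref{sampling} with $\ell=\log(4T/\delta)>1$ to the four derivatives in Assumption~\ref{bounded}. The two Hessian blocks are treated as vectors, of Frobenius norm at most $\sqrt{d_2}\,\rho$. With conditional probability at least $1-\delta/T$, both gradient errors are at most $\epsilon$ and both Hessian errors are at most $\sqrt{d_2}\,\epsilon\le\theta$. On this event, \eqref{noisy}, \eqref{robust} and $2\sqrt2<3$ give
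\begin{equation}\label{onestep}
\|\bz_{t+1}\|\le\sigma\|\bz_t\|+w_1C\epsilon\le R .
\end{equation}
Since $\|\bz_0\|\le R$, a union bound over the first step at which the event fails shows that \eqref{onestep} holds for all $t<T$ with probability at least $1-\delta$. Summing the geometric series and returning to the Euclidean norm gives \eqref{bound}.
\end{proof}

The estimate \eqref{bound} is the one in \cite{gao}. The batch size required there is a maximum of four terms, each at least the right side of \eqref{batch} with one of the four constants in place of $\rho$. That hypothesis therefore implies \eqref{batch}. Both theorems ask that $\epsilon$ be sufficiently small. The price of avoiding matrix concentration is the factor $1/\sqrt{d_2}$ in our threshold $\epsilon_0$, which does not appear explicitly in the proof in \cite{gao}. It does not enter $\sigma$, $C$ or \eqref{batch}.

The statement in \cite{gao} describes $C$ as depending only on the derivative bounds. The constant constructed there also involves the learning rates, $w_2/w_1$ and a bound on $\Hyy^{-1}$, and so does ours. A suitable choice of rates removes this dependence. Multiply all three by a small $s>0$ and take $\sigma=(1+\lambda_*)/2$. Then $\ex$, $\bG^*$ and $1-\lambda_*$ are proportional to $s$, so $w,w_1,w_2$ can be kept fixed, and \eqref{bound} holds with $C=1$ once $s$ is small enough.

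\section{Toy Examples}\label{examples}
In this part, we show that \eqref{ratio} cannot be dropped from Theorem~\ref{main}. Both examples satisfy \eqref{small} at the origin.

\subsection{A Stable Point that Minimizes the Follower's Payoff}
Let $f(x,y)=\frac12(x^2+y^2)$ and $(\ex,\ea,\eb)=(s,s,2s)$ with $0<s<1$. Then $g(\bz)=(1-s)\bz$, so the origin is strictly stable. However, $y=0$ is the strict minimizer of $f(0,\cdot)$, so the origin is not a local minimax. Small learning rates alone therefore do not give the converse.

\subsection{A Stable Point that is not Critical}
Let $f(x,y)=\frac12x^2+2y+e^{-y}$, with all three rates equal to $s\in(0,1)$. Then
\begin{equation*}
g(x,y)=\big((1-s)x,\ y+s(1-e^{y})(2-e^{-y})\big).
\end{equation*}
The origin is fixed and has Jacobian $(1-s)\bI$, although $\nabla_yf(0,0)=1$. Here $\bQ^*=0$, so the Newton step cancels the ascent step.

\section{Conclusion}
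In this paper, we reproved the deterministic, preconditioned and stochastic convergence results for HessianFR. The form \eqref{key} of the update gives both the stability criterion and a contracting norm. The contraction tolerates small Hessian errors, so a scalar martingale inequality is enough for mini-batches. The converse holds under \eqref{ratio}, which says that the ascent step outweighs the Newton step in every direction where the follower's curvature is positive.

\end{document}
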